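# Oscillate and Converge: Soft Signs Handle Parameter Heterogeneity With No Step-Size Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

`SoftSignum` and `SoftMuon` replace the sign map with a smooth saturating function. Their guarantee for smooth objectives requires the product of learning rate and temperature to stay below the inverse of the largest curvature, and it gives the rate of gradient descent. We show that adaptation to heterogeneous curvature takes place in the regime this condition excludes. There the iterates oscillate, but the midpoints of consecutive iterates make progress. Without momentum, the loss at the midpoints converges to its exact minimum on every convex quadratic, at every learning rate and finite temperature. For non-convex objectives with a Lipschitz Hessian, we prove a rate for arbitrary temperature schedules in which the usual smoothness error floor is only a transient. After averaging the soft sign over temperatures, a stateless method with one constant learning rate matches steepest descent with individually tuned group step sizes, up to a logarithm and lower-order terms. This holds for every grouping at once. A hard switch from sign steps to gradient steps, with a constant learning rate in each phase, loses a polynomial factor.

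## 1. Introduction

Consider the training problem
$$\min_\theta f(\theta),$$
where different parts of $\theta$ may see curvatures that differ by orders of magnitude. Feoktistov et al. (2026) address this heterogeneity with the update $\theta_{k+1}=\theta_k-\delta\psi(\tau_km_k)$. Here $\delta$ is a learning rate, $\tau_k$ is a temperature, $m_k$ is a gradient estimate, and $\psi$ is a smooth version of the sign. They argue that this lets each parameter leave the sign regime at its own pace, which an abrupt switch to `SGD` cannot do. Their convergence theorem leaves two gaps.

1) **The Stability Condition.** The theorem takes a constant temperature and assumes
$$\delta\tau\le\frac1{2L_2}\min\Big\{1,\frac{1-\beta}{\beta}\Big\},\tag{1}$$
where $L_2$ is the Euclidean smoothness constant and $\beta$ is the momentum. The algorithm itself starts from $\tau=\infty$.

2) **No Gain From Heterogeneity.** Under (1), the stiffest direction limits the step of every parameter. The resulting bound cannot explain an advantage over gradient descent.

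A condition like (1) is necessary for the iterates to converge (Jawanpuria et al., 2026). We therefore study their midpoints. If $\psi$ is odd and injective, the two points of a period-two orbit have opposite gradients. On a quadratic, such an orbit is centered at a minimizer. Moreover, the gradient of a parameter oscillates with an amplitude bounded by that parameter's own curvature. The slope of $\psi$ at this amplitude then acts as an individual learning rate. We turn these observations into global guarantees for coupled parameters, without assuming that a periodic orbit has been reached.

We prove the following results.

1) **A Rate at Every Temperature.** For non-convex objectives with a Lipschitz Hessian, the per-step error $L\delta^2$ of sign-type analyses is replaced by a third-order error and a transient (Theorem 3.3).

2) **Adaptation Without Optimizer State.** In a group-weighted stationarity criterion, the standard complexity is $\chi\Delta/\varepsilon^2$, where $\chi$ is a curvature ratio and $\Delta$ is the initial gap. A temperature-averaged soft sign replaces $\chi$ by a logarithm in the leading term (Theorem 3.4 and Corollary 3.5).

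3) **Exact Convergence at Every Learning Rate.** On convex quadratics, the momentum-free midpoints reach the minimum for all $\delta$ and $\tau$. Changing one exponent in the `SoftMuon` map gives the same property for any $\beta<1$ (Theorem 3.6).

4) **Separations.** Exact convergence fails for the hard sign and for clipping. A hard switch is polynomially slower in the curvature ratio (Section 4).

## 2. Soft-Sign Updates and Their Midpoints

### 2.1 Softsign update

We treat vectors and matrices together. The parameter $\theta$ is a finite list of matrices, called blocks, with $r$ singular values in total. We write $\|\theta\|$ for the largest singular value, $\|\theta\|_*$ for the sum of all singular values, and $\|\theta\|_2$ for the Euclidean norm. If all blocks are $1\times1$, these are the $\ell_\infty$, $\ell_1$ and $\ell_2$ norms. An odd scalar function acts on each block through its singular values.

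**Definition 2.1.** A *soft sign* is an odd $C^1$ function $\psi$ that is concave on $[0,\infty)$, satisfies $0<\psi'\le1$, and tends to $1$ at $+\infty$.

`SoftSignum` uses $\tanh$ on $1\times1$ blocks. `SoftMuon` uses $\phi(u)=u/\sqrt{1+u^2}$ on weight matrices. As in the original convergence theorem, we omit weight decay and study
$$s_k=\delta\,\psi(\tau_km_k),\qquad\theta_{k+1}=\theta_k-s_k,\qquad\bar\theta_k=\tfrac12(\theta_k+\theta_{k+1}).\tag{2}$$
The value $\tau_k=\infty$ denotes the hard sign. Returning $\bar\theta_k$ amounts to halving the last step. Throughout, $g_k=\nabla f(\theta_k)$ is the exact gradient and $\xi_k=m_k-g_k$ is the estimation error.

Define
$$V^*(y)=\sum_j\int_0^{\sigma_j(y)}\psi(u)\,du,\qquad W_\tau(y)=\frac\delta\tau V^*(\tau y),\qquad W_\infty(y)=\delta\|y\|_*.$$
The function $V^*$ is the conjugate regularizer of Feoktistov et al. (2026). For finite $\tau$, the function $W_\tau$ is convex with gradient $\delta\psi(\tau\,\cdot)$ (Lewis, 1995). For every $\tau\in(0,\infty]$ it is even, nonnegative, zero at the origin and $\delta$-Lipschitz in $\|\cdot\|_*$. In all cases $s_k\in\partial W_{\tau_k}(m_k)$ and $\|s_k\|\le\delta$.

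### 2.2 Temperature Averaging

One temperature resolves one scale of curvature. To resolve many scales, we average the `SoftMuon` map over a logarithmic range of temperatures:
$$\psi_J(u)=\frac1J\int_0^J\phi(e^{-t}u)\,dt=\frac{\operatorname{arsinh}u-\operatorname{arsinh}(e^{-J}u)}{J}.\tag{3}$$
This is again a soft sign, and it requires no additional optimizer state.

## 3. Convergence Beyond the Stability Threshold

### 3.1 Convergence Analysis

**Assumption 3.1 (Smoothness).** The function $f$ is $C^2$, its infimum $f^*$ is finite, and $f(\theta_0)-f^*\le\Delta$. For all $\theta,\theta',d$,
$$\|\nabla f(\theta)-\nabla f(\theta')\|_*\le L\|\theta-\theta'\|,\qquad\|(\nabla^2f(\theta)-\nabla^2f(\theta'))d\|_*\le\rho\|\theta-\theta'\|\|d\|.$$

A *group* $S$ is a set of blocks, and $y_S$ is the restriction of $y$ to that group.

**Definition 3.2 (Group curvature).** A *grouping* $\mathcal P$ is a partition of the blocks into groups, together with constants $L_S>0$ such that
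$$\|\nabla_Sf(\theta)-\nabla_Sf(\theta')\|_*\le L_S\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.$$
Its stationarity criterion is
$$\|g\|_{\mathcal P}^2=\sum_{S\in\mathcal P}\frac{\|g_S\|_*^2}{L_S}.\tag{4}$$

No separability is assumed, and $L_S=L$ is always admissible. For a single coordinate, $L_S$ bounds the $\ell_1$ norm of its Hessian row. A method that is given $\mathcal P$ can use a separate step size in each group and reach $\|\nabla f\|_{\mathcal P}\le\varepsilon$ within $\lceil4\Delta/\varepsilon^2\rceil$ steps (Appendix B.5). This is our benchmark.

We measure progress by a second difference of $W_k:=W_{\tau_k}$, centered at the amplitude of the gradient oscillation:
$$a_k=\tfrac12(g_{k+1}-g_k),\qquad\mathcal G_k(b)=W_k(a_k+b)+W_k(a_k-b)-2W_k(a_k)\ge0.$$

**Theorem 3.3 (Convergence rate).** *Let Assumption 3.1 hold and let $\psi$ be a soft sign. Take any $\delta>0$, any estimates $m_k$, and any temperatures $\tau_k\in(0,\infty]$. Put*
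$$\Lambda=\sum_{k=1}^{K-1}\Big(1-\frac{\tau_k}{\tau_{k-1}}\Big)_+,$$
*where $\infty/\infty=1$. Then*
$$\frac1K\sum_{k=0}^{K-1}\mathcal G_k\big(\nabla f(\bar\theta_k)\big)\le\frac{4\Delta+(1+\Lambda)^2L\delta^2}{K}+\rho\delta^3+\frac{8\delta}K\sum_{k=0}^{K-1}\|\xi_k\|_*.$$

*Proof.* See Appendices B.1 and B.2. ∎

The bound holds along every trajectory, so the temperatures and estimates may be random and adaptive. The next theorem shows what its left side controls.

**Theorem 3.4 (Group-wise learning rates).** *The following bounds hold for every grouping $\mathcal P$, every $b$ and every finite $\tau_k$.*

*(i) For any soft sign, with $\eta_{k,S}=\delta\tau_k\,\psi'(\delta\tau_kL_S)$,*
$$\mathcal G_k(b)\ge\sum_{S\in\mathcal P}\eta_{k,S}\min\Big\{\|b_S\|_2^2,\ \tfrac12\delta L_S\|b_S\|_2\Big\}.$$

*(ii) If $\psi=\psi_J$ and $r\le\delta\tau_kL_S\le e^J/4$ for all $S\in\mathcal P$, then*
$$\mathcal G_k(b)\ge\frac1{6J}\sum_{S\in\mathcal P}\min\Big\{\frac{\|b_S\|_*^2}{L_S},\ \delta\|b_S\|_*\Big\}.$$

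*Proof.* See Appendix B.3. ∎

**Corollary 3.5 (Iteration complexity).** *Let Assumption 3.1 hold. Fix $\varepsilon>0$ and $\ell\in(0,L]$, and put $\chi=L/\ell$. Run (2) with $m_k=g_k$, $\psi=\psi_J$ and the constant parameters*
$$J=\ln(4r\chi),\qquad\delta=\min\Big\{\frac\varepsilon{\sqrt\ell},\ \sqrt{\frac\Delta L},\ \Big(\frac{\varepsilon\sqrt\ell}{12J\rho}\Big)^{1/2}\Big\},\qquad\tau=\frac r{\delta\ell}.$$
*Within*
$$K=\mathcal O\Big(1+\frac{J\Delta}{\varepsilon^2}+\frac{J\sqrt{\chi\Delta}}{\varepsilon}+\frac{J^{3/2}\Delta\sqrt\rho}{\ell^{3/4}\varepsilon^{3/2}}\Big)$$
*steps, there is a midpoint with $\|\nabla f(\bar\theta_k)\|_{\mathcal P}\le\varepsilon$ simultaneously for all groupings whose constants lie in $[\ell,L]$.*

*Proof.* See Appendix B.4. ∎

### 3.2 Discussion of the Convergence Rate

**Heterogeneity.** The standard bound for sign or spectral descent is $\min_{k<K}\|g_k\|_*^2=\mathcal O(L\Delta/K)$. In the criterion (4), it gives $\mathcal O(\chi\Delta/\varepsilon^2)$ steps. Corollary 3.5 moves all polynomial dependence on $\chi$ and $\rho$ into lower-order terms. Its leading term is within a factor $\mathcal O(J)$ of the benchmark. The method is not told the partition or which parameters are stiff.

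**Interpretation of $\mathcal G_k$.** When $a_k=0$, we have $\mathcal G_k(b)=\frac{2\delta}{\tau_k}V^*(\tau_kb)$, the original criterion up to scaling. For the coordinate-wise hard sign,
$$\mathcal G_k(b)=2\delta\sum_i(|b_i|-|a_{k,i}|)_+.$$
Thus the hard sign leaves gradients smaller than the oscillation uncontrolled. A soft sign has no such dead zone.

**Temperature interpretation.** Consider the schedule $\tau_k=\tau_0e^{-Jk/K}$, for which $\Lambda\le J$. While $\delta\tau_kL_S\in[1/e,1]$, Theorem 3.4(i) gives $\eta_{k,S}\ge\psi'(1)/(eL_S)$. Every group in the swept range therefore gets a window of about $K/J$ steps at its own natural learning rate, with flatter groups first. This is a precise form of the parameter-wise transition. Averaging the temperatures makes these windows simultaneous.

**Noise and momentum.** The bound is useful when $\xi_k$ is small, as with large batches. Ordinary momentum can lag by order $\beta L\delta/(1-\beta)$, which restores the usual floor. Gradient transport (Arnold et al., 2019; Cutkosky & Mehta, 2020) removes this lag for every $\beta<1$. With unbiased gradients of Euclidean variance at most $\sigma^2$, it gives
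$$\mathbb E\|\xi_k\|_*\le\frac{\rho\delta^2}{2(1-\beta)^2}+\sqrt r\,\sigma\big(\beta^k+\sqrt{1-\beta}\big),\tag{5}$$
as recalled in Appendix B.6. The constant $L$ then still enters Theorem 3.3 only through the transient.

### 3.3 Exact Convergence and Momentum

We now use exact gradients, a constant finite temperature and ordinary momentum,
$$m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad0\le\beta<1.$$
Besides soft signs, we consider the unbounded but sublinear maps
$$\phi_\gamma(u)=u(1+u^2)^{(\gamma-1)/2},\qquad0<\gamma<1.$$
The `SoftMuon` map is the endpoint $\gamma=0$. We define $W_\tau$ for $\phi_\gamma$ by the same formula as before.

**Theorem 3.6 (Quadratics).** *Let $f$ be a convex quadratic that is bounded below, with Hessian $H$ and $L_2=\lambda_{\max}(H)$. Take $\delta,\tau\in(0,\infty)$, any $\theta_0$, and any $m_{-1}\in\operatorname{range}H$. Then*
$$\sum_{k\ge0}\big(f(\bar\theta_k)-f^*\big)<\infty$$
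*in each of the following cases:*

*(i) $\psi$ is a soft sign and $\beta\delta\tau L_2<1-\beta$;*

*(ii) $\psi=\phi_\gamma$ with $\frac{4\beta}{1+3\beta}<\gamma<1$.*

*Proof.* See Appendix C.1. ∎

Part (i) deletes the first branch of the minimum in (1). For $\beta=0$ it imposes no condition on $\delta$ or $\tau$, and neither does part (ii) for any $\beta$. Convergence can still be slow: the slope of $\tanh$ decays exponentially, which is why Corollary 3.5 uses $\psi_J$.

The period-two behavior persists beyond quadratics.

**Theorem 3.7 (Strongly convex objectives).** *Let $f$ be strongly convex and satisfy Assumption 3.1. Fix a soft sign and any $\eta>0$, however large. There is $\delta_0>0$ such that for $\delta\le\delta_0$, $\tau=\eta/\delta$, $\beta=0$ and every $\theta_0$,*
$$g_k+g_{k+1}\to0,\qquad\theta_{k+2}-\theta_k\to0,\qquad\limsup_{k\to\infty}\|\nabla f(\bar\theta_k)\|_*\le\rho\delta^2/8.$$

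*Proof.* See Appendix C.2. ∎

## 4. Method Analysis

The proofs for this section are in Appendix D.

### 4.1 Clipping and the Hard Sign

**Proposition 4.1.** *Let $\psi$ be continuous and nondecreasing, with $u\psi(u)>0$ for $u\ne0$. Suppose the midpoints of $\theta_{k+1}=\theta_k-\delta\psi(\theta_k)$ converge to $0$ for all $\delta>0$ and $\theta_0\in\mathbb R$. Then $\psi$ is odd and strictly increasing.*

Clipping therefore fails already on $f(\theta)=\theta^2/2$. So does the hard sign, whose midpoint stays at $\theta_0-\delta/2$ when $0<\theta_0<\delta$.

### 4.2 Hard Switching

**Proposition 4.2.** *Let $\kappa\ge4$ and $0<\varepsilon\le\frac12\kappa^{-1/2}$. There is a convex quadratic on $\mathbb R^5$, with a grouping into single coordinates whose constants lie in $[1,\kappa]$, for which the following hold.*

*(i) From every start with gap at most $4$, the method of Corollary 3.5 reaches $\|\nabla f\|_{\mathcal P}\le\varepsilon$ in $\mathcal O(\varepsilon^{-2}\log\kappa)$ steps.*

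*(ii) Consider $n$ steps of sign descent with learning rate $\delta$, followed by gradient descent with learning rate $\eta$. For all $n,\delta,\eta$, there is a start with gap at most $4$ from which no iterate or midpoint reaches this accuracy within $\kappa^{1/3}/(96\varepsilon^2)$ steps.*

Both methods here are momentum-free, with constant parameters in each phase. We do not claim a lower bound against arbitrary learning-rate schedules.

### 4.3 Momentum With a Bounded Map

**Proposition 4.3.** *For every soft sign and every $\beta\in(0,1)$, there are $\delta,\tau$ and an initial state $(\theta_0,m_{-1})$ for which the momentum method on $f(\theta)=\theta^2/2$ follows a period-three orbit with nonzero mean.*

Some condition in Theorem 3.6(i) is thus necessary whenever $\beta>0$.

## 5. Related work

**Smoothed signs.** Update (2) is a form of dual-space preconditioning (Maddison et al., 2021). Oikonomidis et al. (2025) analyze such maps, including $\tanh$ and $\operatorname{arsinh}$, under step-size conditions. Li & Tsuchiya (2026) show that smoothing the polar map helps on nonsmooth objectives. Jawanpuria et al. (2026) identify the threshold for convergence of the iterates on quadratics, and Gonon et al. (2026) study the non-convergence of exact `Muon`. Our guarantees apply arbitrarily far past that threshold.

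**Oscillation.** Period-two behavior has been studied for normalized descent (Arora et al., 2022), gradient descent (Chen & Bruna, 2023; Litman, 2026) and physics-inspired optimizers (Itin, 2026). Cohen et al. (2025) argue through a heuristic continuous-time model that oscillation lets `RMSProp` adapt to curvature. Theorem 3.4 proves an effect of this kind for a method with no second-moment buffer.

**Origins of the proof.** The closest argument we know is the proof by Long & Narayanan (2017) that a chip-firing process on graphs eventually has period at most two. Their potential is a hard-sign, quadratic instance of the quantity $2f-W(\nabla f)$ used below. Exploiting oddness in stability inequalities goes back to Zames & Falb (1968). The trapezoid estimate is used for Lipschitz Hessians by Marumo & Takeda (2024). The ratio of Bregman divergences in Lemma A.1(c) is the symmetry coefficient of Bauschke et al. (2017).

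**Heterogeneous curvature.** Riabinin et al. (2025) obtain layer-weighted rates by setting each layer's step size from its smoothness constants. Kunstner et al. (2023) search for per-coordinate step sizes on strongly convex problems and store them. The non-convex `AdaGrad` bounds of Jiang et al. (2025) control the unweighted $\ell_1$ norm of the gradient. We know of no earlier guarantee in the criterion (4), with only logarithmic dependence on heterogeneity in the leading term, for a stateless update with constant scalar parameters. Accelerated methods (Carmon et al., 2017) have the better exponent $\varepsilon^{-7/4}$, multiplied by the square root of the largest curvature. Neither bound dominates the other.

## 6. Conclusion

A soft sign remains effective after its iterates become unstable. Saturation bounds the oscillation, oddness and strict monotonicity center it, and the remaining slope supplies a learning rate for each group. With temperature averaging, this mechanism recovers individually tuned steepest descent up to a logarithm and lower-order terms. The non-convex results require a Lipschitz Hessian and accurate gradient estimates. Weight decay and the noise-dominated regime remain open.

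## Appendix A. Regularizer Estimates

For a differentiable function $h$, write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Lemma A.1.** *Let $\psi$ be a soft sign or one of the maps $\phi_\gamma$. Let $W=W_\tau$ with $\tau<\infty$, and let $\|x\|,\|y\|\le R$.*

*(a) We have*
$$\tfrac{\delta\tau}2\psi'(\tau R)\|x-y\|_2^2\le D_W(x,y)\le\tfrac{\delta\tau}2\|x-y\|_2^2.$$

*(b) If $\psi=\psi_J$ and $e^J\ge\max\{4,2\tau R\}$, then*
$$D_W(x,y)\ge\frac\delta{4J}\cdot\frac{\|x-y\|_*^2}{r/\tau+\|x\|_*+\|y\|_*}.$$

*(c) If $\psi=\phi_\gamma$, then $D_W(x,y)\ge\frac\gamma{4-3\gamma}D_W(y,x)$.*

*The same bounds hold on each group.*

*Proof.* **Reduction to scalars.** Let $w(u)=\frac\delta\tau\int_0^{\tau u}\psi$. Let $\hat x$ be the symmetric block-diagonal matrix obtained by replacing each block $X$ of $x$ with
$$\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
Its eigenvalues are $\pm\sigma_j(x)$ and possibly zeros. Hence $W(x)=\frac12\operatorname{tr}w(\hat x)$ and $\langle x,y\rangle=\frac12\operatorname{tr}\hat x\hat y$. Since $w'$ is odd, $\widehat{\nabla W(y)}=w'(\hat y)$.

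Take orthonormal eigenbases $(u_i)$ of $\hat x$ and $(v_j)$ of $\hat y$, with eigenvalues $\lambda_i,\mu_j\in[-R,R]$. Put $\pi_{ij}=\frac12\langle u_i,v_j\rangle^2$. Expanding the traces gives
$$D_W(x,y)=\sum_{i,j}\pi_{ij}D_w(\lambda_i,\mu_j),\qquad\|x-y\|_2^2=\sum_{i,j}\pi_{ij}(\lambda_i-\mu_j)^2.\tag{6}$$
The same weights represent $D_W(y,x)$, with the scalar arguments exchanged.

**Part (a).** The derivative
$$\phi_\gamma'(u)=(1+u^2)^{(\gamma-1)/2}\,\frac{1+\gamma u^2}{1+u^2}$$
is positive, equals $1$ at zero, and decreases in $|u|$. So in all cases $\delta\tau\psi'(\tau R)\le w''\le\delta\tau$ on $[-R,R]$, and (6) applies.

**Part (b).** If $|u|\le e^J/2$ and $e^J\ge4$, then $4(1+u^2)\le e^{2J}+u^2$. Therefore
$$J\psi_J'(u)=\frac1{\sqrt{1+u^2}}-\frac1{\sqrt{e^{2J}+u^2}}\ge\frac1{2(1+|u|)}.$$
With $\omega_{ij}=1/\tau+|\lambda_i|+|\mu_j|$, equation (6) yields
$$D_W(x,y)\ge\frac\delta{4J}\sum_{i,j}\pi_{ij}\frac{(\lambda_i-\mu_j)^2}{\omega_{ij}}.$$

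Choose $z$ with $\|z\|\le1$ and $\langle x-y,z\rangle=\|x-y\|_*$, and set $z_{ij}=u_i^\top\hat zv_j$. Every row and column of $(z_{ij})$ has Euclidean norm at most one, and $\sum z_{ij}^2\le2r$. Thus
$$\tfrac12\sum_{i,j}\omega_{ij}z_{ij}^2\le r/\tau+\|x\|_*+\|y\|_*.$$
The claim follows by applying Cauchy–Schwarz to
$$\|x-y\|_*=\tfrac12\sum_{i,j}(\lambda_i-\mu_j)\langle u_i,v_j\rangle z_{ij}.$$

**Part (c).** By (6) and rescaling, it suffices to treat scalars $\lambda\ne\mu$ with $\delta=\tau=1$. Put $A=\max\{|\lambda|,|\mu|\}$ and $q=\psi(A)/A$. Since $\psi'(A)\ge\gamma q$,
$$D_w(\lambda,\mu)\ge\tfrac12\gamma q(\lambda-\mu)^2.$$
Let the smaller absolute value be $tA$. Concavity gives
$$t\psi(A)\le\psi(tA)\le\psi(A)-(1-t)A\psi'(A)\le(1-\gamma+\gamma t)\psi(A).$$
If $\lambda$ and $\mu$ have the same sign, the secant slope of $\psi$ between them is at most $q$. Otherwise it is at most $q(2-\gamma+\gamma t)/(1+t)\le(2-\gamma)q$. Hence
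$$D_w(\lambda,\mu)+D_w(\mu,\lambda)=(\lambda-\mu)(\psi(\lambda)-\psi(\mu))\le(2-\gamma)q(\lambda-\mu)^2.$$
Combining the two estimates gives $\gamma D_w(\mu,\lambda)\le(4-3\gamma)D_w(\lambda,\mu)$. ∎

## Appendix B. Proofs of the Convergence Rates

Write $F_k=f(\theta_k)-f^*$.

### B.1 One-Step Descent Lemma

**Lemma B.1.** *Under the hypotheses of Theorem 3.3,*
$$\mathcal G_k(\nabla f(\bar\theta_k))\le2(F_k-F_{k+1})+W_k(g_{k+1})-W_k(g_k)+\tfrac12\rho\delta^3+4\delta\|\xi_k\|_*.$$

*Proof.* Let $c_k=\frac12(g_k+g_{k+1})$, so that $a_k+c_k=g_{k+1}$ and $a_k-c_k=-g_k$. Apply the subgradient inequality at $m_k$ to the reflected point $-a_k$. Since $W_k$ is even and $\delta$-Lipschitz,
$$W_k(a_k)\ge W_k(m_k)-\langle s_k,a_k+m_k\rangle\ge W_k(g_k)-\langle s_k,c_k\rangle-2\delta\|\xi_k\|_*.$$
Consequently,
$$\begin{aligned}\mathcal G_k(c_k)&=W_k(g_{k+1})+W_k(g_k)-2W_k(a_k)\\&\le W_k(g_{k+1})-W_k(g_k)+2\langle s_k,c_k\rangle+4\delta\|\xi_k\|_*.\end{aligned}$$

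The function $t\mapsto\langle\nabla f(\theta_k-ts_k),s_k\rangle$ has integral $F_k-F_{k+1}$ over $[0,1]$, and its derivative is $\rho\delta^3$-Lipschitz. The trapezoid rule gives
$$\langle s_k,c_k\rangle\le F_k-F_{k+1}+\rho\delta^3/12.$$
When $g_k$ and $g_{k+1}$ are expanded around $\bar\theta_k$, their linear terms cancel. Hence
$$\|c_k-\nabla f(\bar\theta_k)\|_*\le\rho\delta^2/8.\tag{7}$$
Since $\mathcal G_k$ is $2\delta$-Lipschitz, the cubic errors total at most $(\frac16+\frac14)\rho\delta^3\le\frac12\rho\delta^3$. ∎

### B.2 Proof of Theorem 3.3

The function $W_\tau$ is nondecreasing in $\tau$. Concavity of $\psi$ gives $W_{t\tau}\ge tW_\tau$ for $0<t\le1$ and finite $\tau$. Together with $0\le W_\tau\le\delta\|\cdot\|_*$, this shows that
$$W_{k-1}(y)-W_k(y)\le(1-\tau_k/\tau_{k-1})_+\,\delta\|y\|_*,$$
including when a temperature is infinite.

Let $F=\max_{n\le K}F_n$. Smoothness gives $\|g_n\|_*\le\sqrt{2LF}$ for $n\le K$. Hence, for $1\le n\le K$,
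$$\begin{aligned}\sum_{k<n}\big(W_k(g_{k+1})-W_k(g_k)\big)&\le W_{n-1}(g_n)+\sum_{k=1}^{n-1}\big(W_{k-1}(g_k)-W_k(g_k)\big)\\&\le(1+\Lambda)\delta\sqrt{2LF}\\&\le F+\tfrac12(1+\Lambda)^2L\delta^2.\end{aligned}$$
Summing Lemma B.1 gives, for every $0\le n\le K$,
$$\sum_{k<n}\mathcal G_k(\nabla f(\bar\theta_k))+2F_n\le F+B,$$
where
$$B=2\Delta+\tfrac12(1+\Lambda)^2L\delta^2+\tfrac12K\rho\delta^3+4\delta\sum_{k<K}\|\xi_k\|_*.$$
Choosing $n$ with $F_n=F$ shows that $F\le B$. Choosing $n=K$ then bounds the sum by $2B$. ∎

### B.3 Proof of Theorem 3.4

The function $\mathcal G_k$ is a sum over groups. Fix $S$, write $W$ for the restriction of $W_k$, and put $a=(a_k)_S$. The corresponding summand is
$$G(b)=D_W(a+b,a)+D_W(a-b,a).$$
Definition 3.2 and $\|s_k\|\le\delta$ give $\|a\|_*\le\delta L_S/2$. Also, $G$ is convex and $G(0)=0$, so
$$G(b)\ge G(tb)/t\qquad(0<t\le1).\tag{8}$$

(i) If $\|b\|_2\le\delta L_S/2$, then $\|a\pm b\|\le\delta L_S$. Lemma A.1(a) gives $G(b)\ge\eta_{k,S}\|b\|_2^2$. For larger $b$, use (8) with $t=\delta L_S/(2\|b\|_2)$.

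(ii) If $\|b\|_*\le\delta L_S$, then $\|a\pm b\|_*\le\frac32\delta L_S$. Lemma A.1(b) applies with $R=\frac32\delta L_S$, because $e^J\ge4\delta\tau_kL_S\ge4$. Since $r/\tau_k\le\delta L_S$, its denominator is at most $3\delta L_S$. Thus
$$G(b)\ge\frac{\|b\|_*^2}{6JL_S}.$$
For larger $b$, use (8) with $t=\delta L_S/\|b\|_*$. ∎

### B.4 Proof of Corollary 3.5

Put $c=\delta\sqrt\ell\le\varepsilon$ and $K=\lceil60J\Delta/(c\varepsilon)\rceil$. Substituting the definition of $\delta$ gives the stated order of $K$.

We have $\Lambda=0$, $L\delta^2\le\Delta$ and $\rho\delta^3\le c\varepsilon/(12J)$. By Theorem 3.3, some $k<K$ satisfies
$$\mathcal G_k(\nabla f(\bar\theta_k))\le5\Delta/K+\rho\delta^3\le c\varepsilon/(6J).$$
This index does not depend on a grouping.

Now take any grouping with constants in $[\ell,L]$. Then $r\le\delta\tau L_S\le r\chi=e^J/4$. Let $z_S=\|\nabla_Sf(\bar\theta_k)\|_*/\sqrt{L_S}$ and $Z^2=\sum_Sz_S^2$. Since $z_S\le Z$, Theorem 3.4(ii) gives
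$$\min\{Z^2,cZ\}\le\sum_S\min\{z_S^2,cz_S\}\le c\varepsilon.$$
As $c\le\varepsilon$, it follows that $Z\le\varepsilon$. ∎

### B.5 The Tuned Benchmark

Given a direction $d$, order the groups by decreasing $\|d_S\|$ and extend each $d_S$ by zero. Every Hessian $H$ of $f$ satisfies
$$\langle d,Hd\rangle=\sum_S\Big\langle d_S,\ H\Big(d_S+2\sum_{T\text{ after }S}d_T\Big)\Big\rangle\le2\sum_SL_S\|d_S\|^2.$$
The step $d_S=-\|g_S\|_*\operatorname{sign}(g_S)/(2L_S)$ therefore decreases $f$ by at least $\frac14\|g\|_{\mathcal P}^2$.

### B.6 Transported Momentum

Let $m_0=g_0+\zeta_0$, and for $k\ge1$ set
$$z_k=\theta_k+\tfrac\beta{1-\beta}(\theta_k-\theta_{k-1}),\qquad m_k=\beta m_{k-1}+(1-\beta)(\nabla f(z_k)+\zeta_k).$$
Here the $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|_2^2\le\sigma^2$. Since $\theta_k=\beta\theta_{k-1}+(1-\beta)z_k$, Taylor expansion at $\theta_k$ gives
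$$\xi_k=\beta\xi_{k-1}+(1-\beta)\zeta_k+e_k,\qquad\|e_k\|_*\le\frac{\beta\rho\delta^2}{2(1-\beta)}.$$
Unrolling, and using orthogonality of the noise terms and $\|\cdot\|_*\le\sqrt r\|\cdot\|_2$, proves (5).

## Appendix C. Proofs of Exact Convergence

### C.1 Proof of Theorem 3.6

The case $H=0$ is trivial, so assume $H\ne0$. Write $W=W_\tau$ and define
$$D_k=D_W(m_{k+1},-m_k),\qquad D_k'=D_W(-m_k,m_{k+1}).$$
Since $W$ is even and $\nabla W(m_k)=s_k$,
$$\begin{aligned}D_k&=W(m_{k+1})-W(m_k)+\langle s_k,m_k+m_{k+1}\rangle,\\D_{k-1}'&=W(m_{k-1})-W(m_k)+\langle s_k,m_{k-1}+m_k\rangle.\end{aligned}\tag{9}$$
The momentum recursion and the quadratic form of $f$ give
$$\begin{aligned}(m_k+m_{k+1})-\beta(m_{k-1}+m_k)&=(1-\beta)(g_k+g_{k+1}),\\\langle s_k,g_k+g_{k+1}\rangle&=2(F_k-F_{k+1}).\end{aligned}\tag{10}$$
Set $E_k=2(1-\beta)F_k-W(m_k)-\beta W(m_{k-1})$. Combining (9) and (10) yields the exact identity
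$$E_k-E_{k+1}=D_k-\beta D_{k-1}'.\tag{11}$$

We claim that there are $c>0$ and $C<\infty$, independent of $n$, such that
$$c\sum_{k<n}D_k+cF_n\le C+W(m_n)+W(m_{n-1}).\tag{12}$$

**The case $\beta=0$ and case (ii).** For $\beta=0$, sum (11). In case (ii), Lemma A.1(c) gives $\beta D_k'\le\frac{\beta(4-3\gamma)}\gamma D_k$. The coefficient is less than one by hypothesis, so summing (11) again proves (12).

**Case (i) with $\beta>0$.** We have $\xi_0=\beta(m_{-1}-g_0)\in\operatorname{range}H$ and $\xi_{k+1}=\beta(\xi_k+Hs_k)$. Thus $\xi_k=Hy_k$ for a sequence with $y_{k+1}=\beta(y_k+s_k)$. This sequence is bounded because $s_k$ is bounded.

Write $|y|^2=\langle y,Hy\rangle$ and $v_k=y_k+y_{k+1}$. Substituting $s_k=y_{k+1}/\beta-y_k$ gives
$$\langle s_k,\xi_k+\xi_{k+1}\rangle=\frac{1-\beta}{2\beta}|v_k|^2+\frac{1+\beta}{2\beta}\big(|y_{k+1}|^2-|y_k|^2\big).$$
Since $v_{k+1}=\beta v_k+\beta(s_k+s_{k+1})$, convexity gives
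$$|v_{k+1}|^2\le\beta|v_k|^2+\frac{\beta^2}{1-\beta}|s_k+s_{k+1}|^2.$$

By Lemma A.1(a), $W$ is convex and $\delta\tau$-smooth. Hence $\|\nabla W(x)-\nabla W(y)\|_2^2\le2\delta\tau D_W(x,y)$ (Nesterov, 2004, Theorem 2.1.5). It follows that $|s_k+s_{k+1}|^2\le2\delta\tau L_2D_k$. Summing the two displays,
$$\sum_{k<n}\langle s_k,\xi_k+\xi_{k+1}\rangle\le C+\frac{\beta\delta\tau L_2}{1-\beta}\sum_{k<n}D_k.$$
By (9) and (10),
$$D_k=W(m_{k+1})-W(m_k)+2(F_k-F_{k+1})+\langle s_k,\xi_k+\xi_{k+1}\rangle.$$
Summing and using $\beta\delta\tau L_2<1-\beta$ proves (12).

**Conclusion.** Let $M_n=\max\{\|m_{-1}\|_2,\|g_0\|_2,\dots,\|g_n\|_2\}$. Then $\|m_k\|_2\le M_n$ for $k\le n$. Also $F_n\ge\|g_n\|_2^2/(2L_2)$, and $W(y)=o(\|y\|_2^2)$ at infinity.

If $M_n$ were unbounded, (12) would fail at sufficiently late indices with $\|g_n\|_2=M_n$. So $M_n$ is bounded and $\sum_kD_k<\infty$. Lemma A.1(a) gives $\sum_k\|m_k+m_{k+1}\|_2^2<\infty$. By (10),
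$$\sum_k\|\nabla f(\bar\theta_k)\|_2^2=\tfrac14\sum_k\|g_k+g_{k+1}\|_2^2<\infty.$$
Finally, $f-f^*\le\|\nabla f\|_2^2/(2\lambda)$, where $\lambda$ is the smallest positive eigenvalue of $H$. ∎

### C.2 Proof of Theorem 3.7

All constants below are independent of $\delta$ and $\theta_0$. Choose $C_0$ with $C_0\psi(\eta C_0)\ge L$. Smoothness gives
$$F_{k+1}\le F_k-\langle s_k,g_k\rangle+L\delta^2/2.$$
If $\|g_k\|\ge C_0\delta$, then $\langle s_k,g_k\rangle\ge L\delta^2$, so the loss falls by at least $L\delta^2/2$. Otherwise, strong convexity gives $F_k\le C_1\delta^2$, and hence $F_{k+1}\le(C_1+L/2)\delta^2$. The second alternative must eventually occur, and the last bound then persists. Thus $\|g_k\|\le C\delta$ for all large $k$.

Let $h$ be the Fenchel conjugate of $f$. It is $C^2$ and satisfies $\nabla h(g_k)=\theta_k$. Define
$$E(g)=h(g)+h(-g)-W(g).$$
Using $\nabla W(g_k)=\theta_k-\theta_{k+1}$ and expanding the three divergences gives
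$$E(g_k)-E(g_{k+1})=D_W(g_{k+1},-g_k)+D_h(-g_k,g_{k+1})-D_h(-g_{k+1},g_k).$$

Put $e_k=g_k+g_{k+1}$. Let $\omega(\delta)$ be the supremum of the Euclidean operator norm of $\nabla^2h(y)-\nabla^2h(0)$ over $\|y\|\le C\delta$. For large $k$, each of the last two divergences differs from $\frac12\langle e_k,\nabla^2h(0)e_k\rangle$ by at most $\frac12\omega(\delta)\|e_k\|_2^2$. Lemma A.1(a) therefore yields
$$E(g_k)-E(g_{k+1})\ge\big(\tfrac12\eta\,\psi'(C\eta)-\omega(\delta)\big)\|e_k\|_2^2.$$

Since $\omega(\delta)\to0$ as $\delta\to0$, the coefficient is positive for all small $\delta$. The sequence $E(g_k)$ is bounded, so $e_k\to0$. As $\nabla W$ is odd and Lipschitz, $\theta_k-\theta_{k+2}=s_k+s_{k+1}\to0$. The last claim follows from (7). ∎

## Appendix D. Proofs for the Method Analysis

### D.1 Proof of Proposition 4.1

For $u\ge0$, put $p(u)=\psi(u)$ and $q(u)=-\psi(-u)$. Both functions vanish at zero. Suppose $u,v>0$ and $p(u)=q(v)$. With $\delta=(u+v)/p(u)$, the iteration cycles between $u$ and $-v$. The hypothesis forces $u=v$.

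If $p(u)<q(u)$ for some $u>0$, continuity gives $v\in(0,u)$ with $q(v)=p(u)$, a contradiction. The reverse inequality is excluded in the same way. Hence $p=q$, so $\psi$ is odd. The first paragraph now shows that $p$ is injective. ∎

### D.2 Proof of Proposition 4.2

Let $\mu=4\varepsilon^2\le1/\kappa$, $h_1=1$ and $h_2=\kappa^{2/3}$. In coordinates $(u_1,v_1,u_2,v_2,w)$, put $p_j=u_j+v_j$ and $q_j=u_j-v_j$, and define
$$f=\sum_{j=1}^2\frac{h_j}4\big(q_j^2+\mu p_j^2\big)+\frac\kappa2w^2.$$
The derivatives in $u_j$ and $v_j$ are $\frac{h_j}2(\mu p_j\pm q_j)$. The Hessian rows have $\ell_1$ norms $h_1,h_1,h_2,h_2,\kappa$, which we take as the group constants. Then
$$\|\nabla f\|_{\mathcal P}^2=\sum_j\frac{h_j}2\big(q_j^2+\mu^2p_j^2\big)+\kappa w^2.$$
Part (i) is Corollary 3.5 with $\ell=1$, $L=5\kappa$, $\rho=0$ and $\Delta=4$.

For part (ii), put $P_j=2/\sqrt{\mu h_j}$ and $\omega=\kappa^{-1/2}$. Start from
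$$p_j=P_j,\qquad q_1=0,\qquad q_2=2\mu P_2.$$
Take $w_0=\omega$ if $2n\delta\le\omega$, and $w_0=\min\{\omega,\delta/2\}$ otherwise. The initial gap is at most $2+4\mu+\frac12\le4$.

In the first case $w_n\ge\omega/2$. In the second, $w$ alternates between $w_0$ and $w_0-\delta$ during the sign phase. Either way,
$$|w_n|\ge\frac{\omega}{4\max\{n,1\}}.$$

The start does not have the required accuracy. Suppose that $\theta_N$ or $\bar\theta_{N-1}$ does, for some
$$1\le N\le\frac{\kappa^{1/3}}{24\mu}=\frac{\kappa^{1/3}}{96\varepsilon^2}.$$

**Gradient phase.** Put $t=(N-n)_+$ and $x=\eta\kappa$. We claim that $tx\le6N$. This is clear if $t=0$ or $x\le4$.

Otherwise $|w_N|=\frac{x-1}{x/2-1}|\bar w_{N-1}|\le3|\bar w_{N-1}|$. Accuracy at either point therefore implies $|w_N|\le3\varepsilon\omega\le\omega$. Since $|w_N|=(x-1)^t|w_n|$,
$$\tfrac34tx\le(x-1)^t\le4N,$$
which proves the claim.

Each gradient step multiplies $p_j$ by $1-\eta h_j\mu$, and $t\eta h_j\mu\le6N\mu\kappa^{-1/3}\le\frac14$. Up to time $N$, the gradient phase thus retains at least three quarters of each $p_j$.

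**Sign phase.** If $\delta\ge2\mu P_2$, then $q_2$ alternates between $2\mu P_2$ and $2\mu P_2-2\delta$. Both values exceed $\mu P_2$ in absolute value. Hence $u_2$ and $v_2$ always move in opposite directions, and $p_2$ stays equal to $P_2$.

If $\delta<2\mu P_2=4\sqrt\mu\,\kappa^{-1/3}$, then the sign steps up to time $N$ change $p_1$ by at most $2\delta N\le P_1/6$.

In both cases, some $j$ has $p_j\ge\frac58P_j$ at every iterate up to time $N$, and hence at their midpoints. At all these points,
$$\|\nabla f\|_{\mathcal P}^2\ge2\mu\left(\tfrac58\right)^2>\varepsilon^2,$$
a contradiction. ∎

### D.3 Proof of Proposition 4.3

Take $\tau=1$ and $c=(1-\beta)\delta$. Through $\theta_k=(m_k-\beta m_{k-1})/(1-\beta)$, the method is equivalent to
$$m_{k+1}-(1+\beta)m_k+\beta m_{k-1}=-c\,\psi(m_k).$$
The periodic sequence $(A,e,-B)$ solves this recursion if
$$\begin{aligned}\psi(e)&=\psi(B)-\psi(A),\\c\,\psi(B)&=A+(1+\beta)B+\beta e,\\0&=\beta A-B-(1+\beta)e+c\,\psi(e).\end{aligned}$$
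The last two equations are the recursion at $-B$ and at $e$. The first is equivalent to its sum over one period.

For large $A$ and $B\in[\beta A/2,A]$, the first two equations define $e$ and $c>0$ as continuous functions of $B$. As $A\to\infty$, we have $e\to0$ and $c=\mathcal O(A)$, uniformly in $B$. The right side of the third equation is therefore $\beta A-B+o(A)$. It changes sign on the interval, so it vanishes at some $B=\beta A+o(A)$.

Over one period, the mean of $\theta_k$ equals that of $m_k$. This mean is
$$\frac{A+e-B}{3}=\frac{(1-\beta)A}{3}+o(A),$$
which is nonzero for large $A$. ∎
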